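# The Maximum Variance Reduction of Negatively Correlated Subsampling, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a subsample estimator can be lowered by choosing the sampling probabilities and by stratifying. We determine, within an absolute constant factor, how far it can be lowered by any unbiased design whose weights are nonnegative and pairwise nonpositively correlated. This class includes Poisson, with-replacement, stratified, pivotal and Hermitian determinantal sampling. The criterion is the trace of the variance of the estimator's linear term, for given influence vectors. For every dataset, dimension and expected size $n$, the minimum has the order of a separable convex program. One greedy elimination algorithm attains this order for all $n$ at once, with either expected size $n$ or fixed size $n+100$. Because the constant we prove is very large, we also give bounds with small constants. With $5n$ expected observations, the algorithm is at least as accurate as every stratified design with $n$ independent draws. On some planar datasets, 51 observations suffice to beat all such designs by any prescribed factor.

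**Keywords:** Massive data, M-estimation, Negative correlation, Optimal subsampling, Stratification

## 1 Introduction

When a dataset is too large to fit a model to repeatedly, a weighted subsample can stand in for it. The cost is sampling variance, and the purpose of a subsampling design is to make this variance small.

Most work optimizes the probabilities of independent draws. Examples are leverage sampling (Ma et al., 2015) and sampling proportional to the norm of the influence function (Wang et al., 2018; Ting and Brochu, 2018). Wang et al. (2026) showed that these designs can be improved by stratification. Their maximum-variance-reduction stratification (MVRS) forms strata along the leading principal direction of the influence function. The direction is a computationally cheap choice, and it leaves two questions open. What is the largest variance reduction available on a given dataset? Can an efficient algorithm attain it?

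Existing answers cover special cases.

- Optimal stratification goes back to Dalenius (1950). Li et al. (2022) proved that sorted stratification is an optimal resampling scheme in one dimension, and obtained worst-case rates in higher dimensions.
- With one draw per stratum, multivariate stratification is squared-Euclidean min-sum clustering, which is NP-hard to approximate within 1.056 (Karthik et al., 2025). Published algorithms for the metric version lose a logarithmic factor or use a constant multiple of the allowed clusters (Bartal et al., 2001; Behsaz et al., 2019).
- Szegedy and Thorup (2007) and Cohen et al. (2009) obtained designs that are optimal on average over subset sums, a criterion that does not use the geometry of the data.
- Hasler et al. (2026) search numerically for well-balanced designs with prescribed inclusion probabilities.

This paper answers both questions, up to a constant factor, for all negatively correlated designs. A competing design may choose its probabilities, its weights and its dependence structure with full knowledge of the data. We give a lower bound for all such designs and an algorithm, least-variance elimination (LVE), that matches it on every dataset. The constant does not depend on the data, the dimension or the subsample size. We know of no earlier result of this kind. We also show that stratification with independent draws cannot attain the bound, however its strata and probabilities are chosen.

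Section 2 defines the class and states the lower bound. Section 3 presents the algorithm, its guarantees and the comparison with stratification. Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Theoretical Framework and the Limit of Variance Reduction

### 2.1 Negatively Correlated Subsampling Framework

Let $\hat\theta_N$ minimize $\sum_{i=1}^N l(X_i;\theta)$, and let $\varphi$ be the associated influence function. Put $v_i=\varphi(X_i;\hat\theta_N)/N\in\mathbb R^d$. All expectations are conditional on the data. Our only assumption is that every $v_i$ is nonzero.

A *design* is a square-integrable random vector $W\in[0,\infty)^N$ with $\mathbb EW_i=1$ for all $i$. Its *size* is the number of nonzero weights. The subsample estimator minimizes $\sum_iW_i\,l(X_i;\theta)$. Up to sign, the linear term of its error is $\sum_i(W_i-1)v_i$, so we take as criterion

$$V(W)=\mathbb E\Big\|\sum_{i=1}^N(W_i-1)v_i\Big\|^2 .$$

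For the designs of Wang et al. (2018, 2026), this is the trace of the asymptotic covariance matrix.

A design is *negatively correlated* if $\operatorname{Cov}(W_i,W_j)\le0$ whenever $i\ne j$. For real $n\in[1,N]$, define

$$V^*(n)=\inf\{V(W): W\text{ is negatively correlated with expected size at most }n\}.$$

An important subclass consists of the designs with *$n$ independent draws*. Here $I_1,\dots,I_n$ are independent indices with arbitrary distributions, and $W_i=\sum_q w_{qi}\mathbb I(I_q=i)$ for constants $w_{qi}\ge0$. With $\xi_{qi}=w_{qi}\mathbb P(I_q=i)$, we have

$$\sum_{q=1}^n\xi_{qi}=1,\qquad \operatorname{Cov}(W_i,W_j)=-\sum_{q=1}^n\xi_{qi}\xi_{qj}\quad(i\neq j).\tag{1}$$

This subclass covers sampling with replacement within any strata, under any probabilities and allocation. In particular, it covers MVRS. The full class also contains Poisson, rejective, pivotal and Hermitian determinantal sampling with inverse-probability weights.

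### 2.2 A Lower Bound for the Variance

Give observation $i$ the *mass* $m_i=\|v_i\|$ and the *direction* $u_i=v_i/m_i$. Write $m_+=\sum_im_i$ and $\rho_{ij}=\|u_i-u_j\|$. For $m_i\le\mu\le m_+$, let

$$G_i(\mu)=\min\Big\{\sum_jy_j\rho_{ij}^2:\ 0\le y_j\le m_j,\ \sum_jy_j=\mu\Big\}.$$

This is the total squared distance from $u_i$ to the nearest mass $\mu$, an unnormalized form of the distance to a measure of Chazal et al. (2011). Define

$$L(n)=\min\Big\{\sum_im_iG_i(m_i/p_i):\ m_i/m_+\le p_i\le1,\ \sum_ip_i\le n\Big\}.\tag{2}$$

**Theorem 1.** *For every dataset and every $n\in[1,N]$, we have $V^*(n)\ge L(n)/6$.*

The variable $p_i$ plays the role of an inclusion probability. When sampled, observation $i$ stands for mass $m_i/p_i$, and it can do no better than stand for its nearest neighbors. If the $v_i$ are orthogonal, the objective in (2) is $2\sum_i\|v_i\|^2(1/p_i-1)$, twice the variance of Poisson subsampling. Thus (2) extends the usual problem of optimal probabilities to dependent sampling.

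## 3 Least-Variance Elimination

### 3.1 Algorithm

The algorithm starts from the full dataset and removes observations through fair bets. Each round plays the bet that adds the least variance. A tolerance $\gamma\ge1$ allows approximate search, and the exact algorithm has $\gamma=1$.

> **Algorithm 1 (LVE).** Set $M_i=m_i$ for all $i$. Call $i$ a *survivor* while $M_i>0$. Repeat the following steps until the stopping rule applies.
>
> 1. Let the current *level* $\ell$ be the minimum of $\min(M_i,M_j)\rho_{ij}$ over pairs of distinct survivors. Set $\ell=\infty$ if only one survivor is left.
> 2. Choose a pair of survivors with $\min(M_i,M_j)\rho_{ij}\le\gamma\ell$, and put $b=\min(M_i,M_j)$.
> 3. Toss a fair coin. Move mass $b$ from $i$ to $j$ on heads, and from $j$ to $i$ on tails.
>
> Return $W_i=M_i/m_i$.

We consider two kinds of stopping rule.

- The *size rule* stops when a given number of survivors remains.
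- A *level rule* fixes $T\ge0$. It stops either the first time that $\ell>T$ or the first time that $\ell\ge T$, and this choice may be randomized in advance.

Every $n\in[1,N]$ is the expected size of some level rule. Eliminated observations never return, so one run produces nested subsamples of all sizes.

Pairwise random transfers come from the pivotal method (Deville and Tillé, 1998) and dependent rounding (Srinivasan, 2001). Pairing nearby units is the idea of the local pivotal method (Grafström et al., 2012) and of structure-aware sampling (Cohen et al., 2011). Those methods implement inclusion probabilities chosen beforehand. In LVE the probabilities and weights result from the bets. The elimination order also resembles the reverse greedy algorithm for $k$-median, whose approximation ratio is unbounded (Chrobak et al., 2006).

### 3.2 Theoretical Properties

The following is our main result.

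**Theorem 2.** *Under either kind of stopping rule, LVE is a negatively correlated design. There is an absolute constant $C$ such that the following hold for every dataset.*

*(a) Every level rule satisfies $V(W)\le C\gamma^4L(n)$, where $n$ is its expected size.*

*(b) For every integer $n\in[1,N]$, the size rule with $\min\{N,\,n+\lceil100\gamma^2\rceil\}$ survivors satisfies $V(W)\le C\gamma^4L(n)$.*

*Consequently,*

$$L(n)/6\le V^*(n)\le C\,L(n)\qquad\text{for all }n\in[1,N].$$

The sample size is not multiplied by a constant in these bounds. This matters because, on tightly clustered data, $V^*$ can fall by an arbitrary factor when one observation is added.

The proof gives $C=10^{12}$, which we have not tried to optimize. If the sample size may change by a constant factor, there is a simpler description with smaller constants. Define the weighted $k$-median cost

$$\operatorname{Med}(k)=\min_{S\subset\mathbb R^d,\ 1\le|S|\le k}\ \sum_im_i\operatorname{dist}(u_i,S).$$

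**Theorem 3.** *For every integer $n\in[1,N]$,*

$$V^*(n)\ge\frac{\operatorname{Med}(2n)^2}{1536\,n}.$$

*If $\gamma=1$ and $1\le k<n-36$, the size rule with $n$ survivors satisfies*

$$V(W)\le\frac{8\operatorname{Med}(k)^2}{(\sqrt{n-k}-6)^2}.$$

When $\sum_iv_i=0$, optimal i.i.d. sampling has variance $m_+^2/n$. Negative correlation therefore replaces the total influence $m_+$ by the influence left unexplained by about $n$ directions. The upper bound has the form familiar from using a quantizer as a control variate (Creutzig et al., 2009). LVE attains it for every $k$, with nonnegative weights and without computing a quantizer.

### 3.3 Comparison with Stratification

**Theorem 4.** *Let $\gamma=1$.*

*(a) Let $W^\circ$ be any design with $n$ independent draws. Every level rule with expected size $n'>n$ satisfies*

$$V(W)\le4\log\Big(\frac{n'}{n'-n}\Big)V(W^\circ).$$

*(b) For every $n$ and every $\kappa>0$, there are vectors $v_i\in\mathbb R^2$, of equal norm and with sum zero, with the following property. Every design with $n$ independent draws has variance greater than $\kappa$ times that of LVE with 51 survivors.*

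The factor in (a) is below $2.8$ at $n'=2n$ and below $0.9$ at $n'=5n$. The competitor may use the best possible strata, probabilities and allocation.

The mechanism behind (b) is as follows. When a small group shares a stratum with a large one, a draw from the small group carries the weight of the whole stratum. In LVE the small group can keep a small weight, which is subtracted from the weight of its large neighbor.

### 3.4 Practical Implementation

Each round eliminates an observation with probability at least $1/2$, so the expected number of rounds is at most $2N$. The level equals $\min_iM_i\nu_i$, where $\nu_i$ is the distance from survivor $i$ to the nearest other survivor. With sorted neighbor lists, the exact algorithm takes expected time $O\{N^2(d+\log N)\}$.

For large $N$ one can use $c$-approximate nearest-neighbor queries (Indyk and Motwani, 1998). Store an answer $\tilde\nu_i$ for each survivor. Since $\nu_i$ never decreases, $\tilde\nu_i\le c\nu_i$ at all times. Query the survivor $i$ minimizing $M_i\tilde\nu_i$, and let $j$ be the answer. If $\rho_{ij}\le2\tilde\nu_i$, play this pair. Otherwise set $\tilde\nu_i=\rho_{ij}$.

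This implements LVE with $\gamma=2c$. It uses at most $N$ deletions and an expected $O\{N\log(2D)\}$ queries, where $D$ is the ratio of the largest to the smallest positive $\rho_{ij}$.

In applications $\hat\theta_N$ is replaced by a pilot estimate, and the theorems then concern the criterion evaluated at the pilot. To allow for pilot uncertainty, one may take $v_i=\varphi(X_i;\cdot)/N\in L^2(\Pi)$ for a distribution $\Pi$ on the parameter space. These vectors span a finite-dimensional Euclidean space, so the theorems apply to the variance averaged over $\Pi$.

## 4 Conclusion and Discussion

The program (2) describes, up to a constant factor, the least variance that negatively correlated subsampling can achieve on a given dataset. A single greedy procedure attains this order at all sample sizes. Stratification with independent draws can miss it by an arbitrary factor.

The results have several limits. They concern the linear term of the estimator, and we do not prove a limit distribution for the estimator itself. LVE costs more to run than MVRS, and we report no numerical experiments. Balanced designs such as the cube method (Deville and Tillé, 2004) and the Gram–Schmidt walk (Harshaw et al., 2024) allow positive correlations, so Theorem 1 does not constrain them. The best constant in Theorem 2, and the least number of spare observations in part (b), remain to be determined.

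## Appendix A: Proof of Theorem 1

We first record the dual of (2). Call $f=(f_i)$ *Lipschitz* if $\|f_i-f_j\|\le\rho_{ij}$ for all $i,j$. For $t>0$, put

$$\alpha_i(t)=\max_{r\ge0}\Big\{2tr-\sum_jm_j(r^2-\rho_{ij}^2)_+\Big\},\qquad r_i(t)=\min\Big\{r:\ r\sum_{j:\rho_{ij}\le r}m_j\ge t\Big\}.$$

**Lemma 1.** *The maximum defining $\alpha_i(t)$ is attained at $r_i(t)$, which is Lipschitz in $i$. Moreover,*

$$L(n)=\sup_{t>0}\Big\{\sum_im_i\alpha_i(t)-nt^2\Big\}.$$

*Proof.* For every $r\ge0$,

$$G_i(\mu)\ge\mu r^2-\sum_jm_j(r^2-\rho_{ij}^2)_+,$$

with equality when $\sum_{\rho_{ij}<r}m_j\le\mu\le\sum_{\rho_{ij}\le r}m_j$. Hence $p\mapsto G_i(m_i/p)$ is a maximum of convex functions. The same inequality gives

$$t^2/\mu+G_i(\mu)\ge2tr-\sum_jm_j(r^2-\rho_{ij}^2)_+,$$

with equality at $r=r_i(t)$ and $\mu=t/r_i(t)$. This identifies the maximizer and shows that $\alpha_i(t)=\min_\mu\{t^2/\mu+G_i(\mu)\}$.

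The formula for $L(n)$ is now Lagrange duality on a compact convex set, with multiplier $t^2$. Finally, the ball of radius $r_i+\rho_{ij}$ about $u_j$ contains the ball of radius $r_i$ about $u_i$, so $r_j\le r_i+\rho_{ij}$. ∎

**Proof of Theorem 1.** Let $W$ be negatively correlated with expected size at most $n$. Put $\omega_{ii}=1$, and for $i\ne j$ put

$$\omega_{ij}=-\operatorname{Cov}(W_i,W_j)=1-\mathbb EW_iW_j\in[0,1].$$

Define

$$\delta_i=\operatorname{Cov}\Big(W_i,\sum_jm_jW_j\Big)=m_i\mathbb EW_i^2-\sum_j\omega_{ij}m_j,$$

$$\mathcal E(f)=\frac12\sum_{i,j}\omega_{ij}m_im_j\|f_i-f_j\|^2.$$

Polarization gives a version of the Sen–Yates–Grundy formula (see Yates and Grundy, 1953):

$$\mathbb E\Big\|\sum_i(W_i-1)m_if_i\Big\|^2=\sum_im_i\delta_i\|f_i\|^2+\mathcal E(f).\tag{A.1}$$

Taking $f=u$ yields

$$V(W)=\Delta+\mathcal E(u),\qquad \Delta=\sum_im_i\delta_i=\operatorname{Var}\Big(\sum_im_iW_i\Big)\ge0.\tag{A.2}$$

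Fix $t$, and write $r_i=r_i(t)$ and $p_i=\mathbb P(W_i>0)$. By Cauchy–Schwarz, $p_i\mathbb EW_i^2\ge1$. Therefore

$$2tm_ir_i\le t^2p_i+m_i^2r_i^2\mathbb EW_i^2=t^2p_i+m_i\delta_ir_i^2+m_i\sum_j\omega_{ij}m_jr_i^2.$$

Since $0\le\omega_{ij}\le1$, we have $\omega_{ij}r_i^2\le(r_i^2-\rho_{ij}^2)_++\omega_{ij}\rho_{ij}^2$. Summing over $i$ gives

$$\sum_im_i\alpha_i(t)-nt^2\le\sum_im_i\delta_ir_i^2+2\mathcal E(u).\tag{A.3}$$

Suppose first that $t\le2m_+$. All distances are at most 2, so $r_i\le2$. Put $h_i=(6-r_i^2)^{1/2}$. Then $(h_i-h_j)^2\le2(r_i-r_j)^2\le2\rho_{ij}^2$. Since (A.1) is nonnegative for $f=h$,

$$\sum_im_i\delta_ir_i^2\le6\Delta+\mathcal E(h)\le6\Delta+2\mathcal E(u).$$

The right side of (A.3) is thus at most $6\Delta+4\mathcal E(u)\le6V(W)$.

For $t\ge2m_+$, we have $r_i=t/m_+$. The left side of (A.3) then equals $(1-n)t^2$ plus a constant, so it is largest at $t=2m_+$. Lemma 1 completes the proof. ∎

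## Appendix B: Proof of Theorem 2

The proof uses three lemmas. Lemma 2 extracts from $L(n)$ a set of anchors, which appear only in the analysis. Lemma 3 bounds the variance by the number of survivors at each level. Lemma 4 bounds that number using the anchors.

The construction in Lemma 2 uses the radii and greedy selection of Mettu and Plaxton (2003). As in Jain and Vazirani (2001), it is essential that the number of anchors enters with coefficient exactly one.

**Lemma 2.** *For every "price" $\lambda>0$, there are a nonempty index set $A$ and radii $\sigma_a>0$ such that*

$$\rho_{aa'}\ge\sigma_a+\sigma_{a'}\quad(a\ne a'),\qquad\sum_jm_j(\sigma_a-\rho_{ja})_+\le\lambda.\tag{A.4}$$

*Moreover, with*

$$f_\eta(j)=\min_{a\in A}(\rho_{ja}-\eta\sigma_a)_+,\qquad z(\eta)=\sum_jm_jf_\eta(j),\qquad H=\lambda\int_0^1z(\eta)\,d\eta,$$

*we have, for all $n\in[1,N]$,*

$$\lambda^2|A|+H/24\le\lambda^2n+4L(n).\tag{A.5}$$

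*Proof.* Define $R_j$ by $\sum_lm_l(R_j-\rho_{jl})_+=\lambda$. Scan the indices in increasing order of $R_j$, and select $j$ unless an already selected index lies within distance $3R_j$. The selection has three properties.

1. Every $j$ has a selected $o$ with $R_o\le R_j$ and $\rho_{jo}\le3R_j$.
2. Distinct selected indices satisfy $\rho_{oo'}>3\max(R_o,R_{o'})$. In particular, the balls $B_o=\{j:\rho_{jo}<R_o\}$ are disjoint.
3. If $j\in B_o$, then $R_j\ge2R_o/3$. Otherwise property 1 would give an index selected before $o$ at distance less than $3R_o$ from $o$.

Put

$$\beta_j=4\alpha_j(\lambda/2)=\max_{g\ge0}\Big\{2\lambda g-\sum_lm_l(g^2-4\rho_{jl}^2)_+\Big\}.$$

Lemma 1 gives the first inequality below. The second follows by taking $g=R_j$ and using $(g^2-4\rho^2)_+\le\frac54g(g-\rho)_+$:

$$\sum_jm_j\beta_j\le\lambda^2n+4L(n),\qquad\beta_j\ge\tfrac34\lambda R_j.\tag{A.6}$$

Next let $g_j=R_o-\rho_{jo}$ for $j\in B_o$, and let $g_j=0$ outside the balls. Write $\beta_j^0$ for the value of the braces at $g=g_j$. Then $\beta_j^0\le\beta_j$ and $\beta_j^0\le2\lambda g_j$. For $j\in B_o$, only indices $l\in B_o$ contribute to $\beta_j^0$.

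For $j,l\in B_o$, we claim that

$$(g_j^2-4\rho_{jl}^2)_++(g_l^2-4\rho_{jl}^2)_+\le2g_jg_l\Big(1-\frac{\rho_{jl}^2}{4R_o^2}\Big).$$

If the left side vanishes, this follows from $\rho_{jl}<2R_o$. Otherwise the left side is at most $g_j^2+g_l^2-4\rho_{jl}^2\le2g_jg_l-3\rho_{jl}^2$, because $|g_j-g_l|\le\rho_{jl}$. The claim then follows from $g_jg_l\le R_o^2$.

Let $a=a(o)\in B_o$ minimize $\sum_{j\in B_o}m_jg_j\rho_{ja}^2$. Since $\sum_{j\in B_o}m_jg_j=\lambda$, the claim gives

$$\begin{aligned}\sum_{j\in B_o}m_j\beta_j^0&\ge\lambda^2+\frac1{4R_o^2}\sum_{j,l\in B_o}m_jg_jm_lg_l\rho_{jl}^2\\&\ge\lambda^2+\frac{\lambda}{4R_o^2}\sum_{j\in B_o}m_jg_j\rho_{ja}^2.\end{aligned}$$

Let $A$ consist of the indices $a(o)$, and set $\sigma_{a(o)}=R_o/2$. Property 2 gives the first part of (A.4). Property 3 gives $\sigma_a\le R_a$, and hence the second part.

We have shown that $\sum_jm_j\beta_j\ge\lambda^2|A|+\sum_jm_j\psi_j$, where

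$$\psi_j=\beta_j-\beta_j^0+\frac{\lambda g_j\rho_{j,a(o)}^2}{4R_o^2}$$

for $j\in B_o$, and the last term is omitted outside the balls. Put $F_j=\int_0^1f_\eta(j)\,d\eta$. There are two cases.

- If $g_j\le R_j/4$, then $\psi_j\ge\lambda R_j/4$ by (A.6). Property 1 places an anchor within $4R_j$ of $j$, so $F_j\le4R_j$ and $\psi_j\ge\lambda F_j/16$.
- If $g_j>R_j/4$, then $j$ lies in some $B_o$, and $g_j>R_o/6$ by property 3. For $a=a(o)$ we have $F_j\le\rho_{ja}^2/(2\sigma_a)=\rho_{ja}^2/R_o$. Hence $\psi_j\ge\lambda F_j/24$.

Thus $\sum_jm_j\psi_j\ge H/24$, and (A.6) gives (A.5). ∎

Now run LVE until one survivor remains. Let $M(s)$, $K_s$ and $\ell_s$ be the masses, the number of survivors and the level after $s$ rounds. Let $\tau(t)$ be the first $s$ with $\ell_s>t$, and put $K(t)=K_{\tau(t)}$.

**Lemma 3.** *Stopping LVE at any stopping time $\tau$ gives a negatively correlated design. Its variance $V$ is finite and satisfies*

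$$V\le4\gamma^2\,\mathbb E\int_0^\infty\{K(t)-K_\tau\}_+\,t\,dt.\tag{A.7}$$

*For every Lipschitz vector-valued $f$ with coordinates $f^a$,*

$$\sum_a\mathbb E\max_{s\le\tau}\Big|\sum_j\{M_j(s)-m_j\}f_j^a\Big|^2\le4V.\tag{A.8}$$

*Proof.* Each $M_i$ is a martingale with values in $[0,m_+]$. For $i\ne j$, the product $M_iM_j$ has conditional drift $-b^2$ when this pair is played, and drift zero otherwise. Optional stopping gives $\mathbb EW_i=1$ and $\mathbb EW_iW_j\le1$.

Let $b_s$ and $\rho_s$ be the stake and the distance of the pair played from state $s$. Orthogonality of martingale increments gives

$$V=\mathbb E\sum_{s<\tau}b_s^2\rho_s^2.$$

The increments of $\sum_jM_jf_j$ have norm at most $b_s\rho_s$. Doob's inequality, applied to each coordinate, gives (A.8).

Put $\bar\ell_s=\max_{s'\le s}\ell_{s'}$, so that $b_s\rho_s\le\gamma\bar\ell_s$. Each round eliminates at most one survivor, and does so with conditional probability at least $1/2$. Hence

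$$V\le2\gamma^2\,\mathbb E\sum_{s<\tau}\bar\ell_s^{\,2}(K_s-K_{s+1}).$$

Substituting $\bar\ell_s^{\,2}=\int_0^\infty2t\,\mathbb I\{\tau(t)\le s\}\,dt$ and telescoping gives (A.7). ∎

From here on, set $\varepsilon=1/(250\gamma)$ and $\Lambda=600/\varepsilon$.

**Lemma 4.** *Fix a stopping time $\tau$ with variance $V$, a number $T>0$, and the anchors at a price $\lambda\le T$. Put*

$$\eta(t)=\varepsilon\min(1,t/T),\qquad Z(t)=\sum_jM_j(\tau(t)\wedge\tau)\,f_{\eta(t)}(j).$$

*There are random variables $J(t)\ge0$ with $4\gamma^2\,\mathbb E\int_0^\infty J(t)\,t\,dt\le V/8$ such that, whenever $t>0$ and $\tau(t)\le\tau$,*

$$K(t)\le|A|+\frac{5Z(t)}{2t}+J(t).\tag{A.9}$$

*Proof.* Define

$$Y_a(s)=\sum_jM_j(s)(\sigma_a-\rho_{ja})_+,\qquad Y_a^*=\max_{s\le\tau}|Y_a(s)-Y_a(0)|.$$

By (A.4), the vector $((\sigma_a-\rho_{ja})_+)_{a\in A}$ has at most one nonzero coordinate. It is Lipschitz in $j$, since for $a\ne a'$ we have $(\sigma_a-\rho_{ia})+(\sigma_{a'}-\rho_{ja'})\le\rho_{ij}$. So (A.8) gives $\sum_a\mathbb E(Y_a^*)^2\le4V$.

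Consider the state at time $\tau(t)$, and write $\eta=\eta(t)$. Assign each survivor $j$ to an anchor $a$ attaining $f_\eta(j)$. In each nonempty group, set aside the survivor nearest to its anchor. This sets aside at most $|A|$ survivors.

Any other survivor $j$ in the group of $a$ lies within $2\rho_{ja}$ of the one set aside. Since the level exceeds $t$,

$$2M_j\rho_{ja}>t.$$

If $\rho_{ja}\ge5\eta\sigma_a$, then $\rho_{ja}\le\frac54f_\eta(j)$. The number of such survivors is therefore at most $5Z(t)/(2t)$.

If $\rho_{ja}<5\eta\sigma_a$, then $j$ contributes to $Y_a$ more than

$$\frac{(1-5\eta)t}{10\eta}\ge\frac{1-5\varepsilon}{10\varepsilon}\max(t,T).$$

Suppose the group of $a$ contains $J_a\ge1$ survivors of this second kind. Since $Y_a(0)\le\lambda\le T$,

$$Y_a^*\ge J_a\Big(\frac{1-5\varepsilon}{10\varepsilon}-1\Big)\max(t,T)\ge\frac{J_a\,t}{20\varepsilon}.$$

Thus (A.9) holds with $J(t)=\sum_a\lfloor20\varepsilon Y_a^*/t\rfloor$. Finally, $\int_0^\infty\lfloor y/t\rfloor\,t\,dt\le y^2$, so

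$$4\gamma^2\,\mathbb E\int_0^\infty J(t)\,t\,dt\le6400\gamma^2\varepsilon^2V\le V/8.\qquad∎$$

**Proof of Theorem 2.** Negative correlation is part of Lemma 3. Optional stopping gives $\mathbb EZ(t)=z(\eta(t))$. Hence, when $T=\Lambda\lambda$,

$$4\gamma^2\int_0^T\frac{5\,\mathbb EZ(t)}{2t}\,t\,dt=\frac{10\gamma^2T}{\varepsilon}\int_0^\varepsilon z(\eta)\,d\eta\le\frac{\gamma^2\Lambda^2H}{60}.\tag{A.10}$$

*Part (a).* Let $\tau$ be a level rule with threshold $T$, and let $n=\mathbb EK_\tau$. If $T=0$, then $V=0$. Otherwise take the anchors at price $\lambda=T/\Lambda$.

We have $\tau(t)\le\tau$ for $t<T$, and $\tau(t)\ge\tau$ for $t\ge T$. Applying (A.7), (A.9), (A.10) and then (A.5),

$$\begin{aligned}V&\le4\gamma^2\int_0^T\{\mathbb EK(t)-n\}\,t\,dt\\&\le2\gamma^2\Lambda^2\lambda^2(|A|-n)+\gamma^2\Lambda^2H/60+V/8\\&\le8\gamma^2\Lambda^2L(n)+V/8.\end{aligned}$$

So $V\le10\gamma^2\Lambda^2L(n)$.

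*Part (b).* Put $e_0=\lceil100\gamma^2\rceil$. We may assume $n+e_0<N$, since otherwise $V=0$. The integrand in (A.7) is $\{K(t)-n-e_0\}_+$. It is positive only if $\tau(t)<\tau$, so (A.9) applies wherever it is needed.

Fix $L'>L(n)$, and fix one anchor set for each price. Call a price $\lambda$ *high* if its anchor set satisfies $|A|\le n-L'/\lambda^2$. Small prices are not high. By repeated doubling, we find a price $\lambda$ that is not high and for which, with $T=\Lambda\lambda$, either $2\lambda$ is high or $T\ge2m_+$.

For $t\le T$, use the anchors at price $\lambda$. By (A.5), $\lambda^2(|A|-n)\le4L'$. Since $\lambda$ is not high, (A.5) also gives $H\le120L'$. By (A.9) and (A.10), this range contributes to (A.7) at most

$$8\gamma^2\Lambda^2L'+2\gamma^2\Lambda^2L'+V/8.$$

Now consider $t>T$. If $T\ge2m_+$, then $K(t)=1$ and this range contributes nothing. Otherwise use the anchors at price $2\lambda$, and mark their quantities with a tilde. Put $e=n-|\tilde A|$, so that $e\ge L'/(4\lambda^2)$. By (A.5), $\tilde H\le480\lambda^2e$. Since $\tilde z$ is nonincreasing,

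$$\frac{5\tilde z(\varepsilon)}{2t}\le\frac5{2T}\cdot\frac{\tilde H}{2\lambda\varepsilon}\le\frac{600\,e}{\Lambda\varepsilon}=e.$$

Let $Z^*=\max_{s\le\tau}|\sum_j\{M_j(s)-m_j\}\tilde f_\varepsilon(j)|$. The function $\tilde f_\varepsilon$ is Lipschitz, so $\mathbb E(Z^*)^2\le4V$. Inequality (A.9), with the same $T$, gives

$$\{K(t)-n-e_0\}_+\le\Big(\frac{5Z^*}{2t}-e_0\Big)_++\tilde J(t).$$

Since $\int_0^\infty(y/t-e_0)_+\,t\,dt=y^2/(2e_0)$, the range $t>T$ contributes at most

$$50\gamma^2V/e_0+V/8\le5V/8.$$

Adding the two ranges gives $V\le10\gamma^2\Lambda^2L'+3V/4$. Letting $L'\downarrow L(n)$,

$$V\le40\gamma^2\Lambda^2L(n)\le10^{12}\gamma^4L(n).$$

*The bound on $V^*(n)$.* It remains to show that every $n\in[1,N]$ is the expected size of a level rule. The function $\mathbb EK(t)$ is nonincreasing, right-continuous and eventually equal to 1. Let $T=\min\{t\ge0:\mathbb EK(t)\le n\}$.

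Stopping at $\ell>T$ has expected size at most $n$. Stopping at $\ell\ge T$ has expected size $\lim_{t\uparrow T}\mathbb EK(t)\ge n$, or $N$ if $T=0$. A mixture of the two has expected size exactly $n$. Part (a) with $\gamma=1$, together with Theorem 1, finishes the proof. ∎

## Appendix C: Proof of Theorem 3

For the lower bound, take any $\lambda>0$ with $\lambda^2\ge4L(n)/n$. By (A.5), the proof of Lemma 2 selects at most $2n$ indices. Property 1 and (A.6) give

$$\operatorname{Med}(2n)\le3\sum_jm_jR_j\le\frac4\lambda\{\lambda^2n+4L(n)\}\le8n\lambda.$$

Letting $\lambda^2\downarrow4L(n)/n$ gives $\operatorname{Med}(2n)^2\le256\,nL(n)$. Now apply Theorem 1.

For the upper bound, let $S$ attain $\operatorname{Med}(k)$, and put

$$\bar Z=\max_{s\le\tau}\sum_jM_j(s)\operatorname{dist}(u_j,S).$$

By (A.8), $(\mathbb E\bar Z^2)^{1/2}\le\operatorname{Med}(k)+2\sqrt V$.

Assign each survivor to its nearest point of $S$, and set aside the nearest survivor in each group, as in Lemma 4. This gives $K(t)\le k+2\bar Z/t$ whenever $\tau(t)\le\tau$. Then (A.7) yields $V\le8\,\mathbb E\bar Z^2/(n-k)$. Therefore

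$$\sqrt V\,\big(\sqrt{n-k}-\sqrt{32}\big)\le\sqrt8\,\operatorname{Med}(k),$$

and the claim follows from $\sqrt{32}<6$. ∎

## Appendix D: Proof of Theorem 4

By (1) and (A.2), every design $W^\circ$ with $n$ independent draws satisfies

$$V(W^\circ)\ge\sum_{i<j}\omega_{ij}m_im_j\rho_{ij}^2,\qquad\omega_{ij}=\sum_{q=1}^n\xi_{qi}\xi_{qj}.\tag{A.11}$$

*Part (a).* For any set $U$ of $K$ indices, Cauchy–Schwarz gives

$$2\sum_{i<j,\ i,j\in U}\omega_{ij}\ge\sum_q\Big(\sum_{i\in U}\xi_{qi}\Big)^2-K\ge K^2/n-K.$$

At time $\tau(t)$, every pair of survivors has $M_iM_j\rho_{ij}^2>t^2$. By Lemma 3, $\mathbb EM_iM_j\le m_im_j$ at that time. Write $\bar K(t)=\mathbb EK(t)$. These facts, (A.11) and Jensen's inequality give

$$t^2\bar K(t)\{\bar K(t)-n\}\le2nV(W^\circ).$$

So for $y>n$, the inequality $\bar K(t)>y$ implies $t^2\le2nV(W^\circ)/\{y(y-n)\}$. For a level rule with threshold $T$ and expected size $n'$, (A.7) now gives

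$$\begin{aligned}V&\le2\int_{n'}^\infty\!\int_0^T2t\,\mathbb I\{\bar K(t)>y\}\,dt\,dy\\&\le\int_{n'}^\infty\frac{4nV(W^\circ)}{y(y-n)}\,dy=4\log\Big(\frac{n'}{n'-n}\Big)V(W^\circ).\end{aligned}$$

*Part (b).* A common scale factor does not affect the claim, so we use unit vectors. Fix a unit vector $x\in\mathbb R^2$ and an integer $B\ge51$. For $l=0,\dots,n$, choose a unit vector $x_l$ with $\|x_l-x\|=B^{l-n}$. The dataset consists of $B^{n-l}$ copies of each of $x_l$ and $-x_l$.

Taking $S=\{x,-x\}$ shows that $\operatorname{Med}(2)\le2(n+1)$. By Theorem 3, LVE with 51 survivors has variance at most $32(n+1)^2$.

For a design with $n$ independent draws, let $y_{ql}$ be the sum of $\xi_{qi}$ over the copies of $x_l$. Then $y_{ql}\ge0$ and $\sum_qy_{ql}=B^{n-l}$. By (A.11),

$$V(W^\circ)\ge\sum_{q=1}^n\sum_{l<l'}y_{ql}\,y_{ql'}\|x_l-x_{l'}\|^2.$$

The right side is affine in each vector $(y_{ql})_q$ separately. It is therefore minimized by an assignment that puts each $x_l$ entirely in one draw. There are $n+1$ vectors and $n$ draws, so some $l<l'$ share a draw. Since $\|x_l-x_{l'}\|\ge B^{l'-n}/2$,

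$$V(W^\circ)\ge\tfrac14B^{n-l}B^{n-l'}B^{2(l'-n)}=\tfrac14B^{l'-l}\ge B/4.$$

Choosing $B>128\kappa(n+1)^2$ completes the proof. ∎
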